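# One Tree per Action: Optimal Strategy Size for Smooth, Non-Degenerate Euclidean MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-learning algorithm of Uppaal Stratego keeps a separate partition of the state space for each action, while its theory is stated for one shared partition. We determine what this difference is worth for bounded-horizon MDPs on $[0,1]^K$ with smooth costs and smooth positive transition densities, under two non-degeneracy conditions on the surfaces where the optimal action changes. An $\varepsilon$-optimal strategy takes $\Theta(\varepsilon^{-(K-1)/2})$ boxes with a shared partition and $\Theta(\varepsilon^{-d_K/2})$ boxes with one partition per action, for an explicit $d_K\sim 3K/4$. The exponents differ exactly when $K\ge4$. The lower bound holds for each such MDP and for arbitrary stored values. It extends to zones and to any other fixed finite set of cut directions, with non-degeneracy taken relative to that set. For monotone two-action MDPs, Q-learning with uniform exploration and decreasing step sizes attains the rate on partitions constructed from the model.

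## 1 Introduction

Controllers for continuous systems are often stored as finite partitions of the state space, which are easy to execute and to analyse. Jaeger et al. [9] introduced learning algorithms for Uppaal Stratego that build such partitions by splitting boxes, and showed that sufficiently fine partitions approximate the optimal bounded-horizon cost of a continuous MDP. Their analysis uses a single partition. Their algorithms use one partition per action, and select the action whose region carries the lowest value. The action index is left out of the analysis for readability.

We show that this index changes the achievable rate of approximation, and we find the best rate. Let $d_2=1$ and

$$d_K=K-1-\frac{\lfloor (K-2)^2/4\rfloor}{K-2}\qquad(K\ge3).$$

For smooth, non-degenerate, bounded-horizon MDPs, the number of regions needed for an $\varepsilon$-optimal strategy is $\Theta(\varepsilon^{-d/2})$, with $d$ as follows.

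| Dimension $K$ | 2 | 3 | 4 | 5 | 6 | 7 | even $K$ |
|---|---|---|---|---|---|---|---|
| Shared partition | 1 | 2 | 3 | 4 | 5 | 6 | $K-1$ |
| One partition per action | 1 | 2 | 5/2 | 10/3 | 4 | 24/5 | $(3K-2)/4$ |

Our main result is the lower bound in the last row (Theorem 1). It concerns the representation itself, so it applies to every refinement heuristic and every training budget. It follows from the curvature of the switching surface: the regions of two competing actions can both be long, but the product of their lengths is limited. Theorem 2 gives matching constructions that use only the splits of [9]. Theorem 3 shows, for monotone two-action MDPs, that the regions can be placed so that Q-learning converges to suitable values.

*Related Work:* The convergence theorem of [9] was strengthened in [8], again for shared partitions and without rates. Ashok et al. [2] compress Stratego strategies into a single decision tree and study the resulting size experimentally. The exponent $K-1$ for one tree is the familiar count of boxes along a boundary (see e.g. [11]), and we include it for comparison.

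Ensembles of trees are known to be smaller than single trees on particular discrete inputs [1, 10], and single trees are inefficient on additive functions [12]. In approximation theory, Davydov and Rabarison [4] improve on the rate of one convex partition by summing piecewise linear functions over several overlaid partitions. Piecewise constants on one convex partition are treated in [3]. These works approximate function values and adapt the cut directions to the function. Here the directions are fixed and only a sign has to be correct, so a lower bound must also exclude tables whose values are far from the true ones. We know of no earlier sharp rate for this problem.

We borrow two ideas. The approximation $F(x,y)\approx F(x,y_0)+F(x_0,y)-F(x_0,y_0)$ is Gordon's blending [5], which also underlies the sparse grid combination technique [6]. The fact that comparisons $f(x)<g(y)$ cannot produce an alternating $2\times2$ pattern is the basic property of difference graphs [7].

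## 2 Smooth MDPs and Strategy Size

We work with a smooth version of the bounded-horizon model of [9].

**Definition 1 (Smooth MDP).** *A smooth MDP consists of:*

- *the state space $\mathcal S=[0,1]^K$, $K\ge2$, and an initial state $s_{init}$,*
- *a finite set $Act$ of actions and a horizon $N\ge2$,*
- *transition densities $T(s,a)(t)>0$ and costs $\mathcal C(s,a,t)$, both $C^\infty$ in $(s,t)$ on a neighbourhood of $\mathcal S\times\mathcal S$.*

Runs end after $N$ steps. Put $V_N=0$ and, for each stage $n<N$,

$$Q_{n,a}(s)=\int_{\mathcal S}T(s,a)(t)\big(\mathcal C(s,a,t)+V_{n+1}(t)\big)\,dt,\qquad V_n=\min_aQ_{n,a}.$$

Each $Q_{n,a}$ is smooth, and each gap $\Delta_{n,a}=Q_{n,a}-V_n$ is Lipschitz. An action is *optimal* where its gap vanishes. The *loss* of a strategy $\sigma$ is its expected cost minus $V_0(s_{init})$. Telescoping gives the standard identity

$$\operatorname{loss}(\sigma)=\sum_{n<N}\mathbb E_\sigma\,\Delta_{n,a_n}(s_n).\tag{1}$$

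For $n\ge1$, the density of $s_n$ lies between $\min T$ and $\max T$ under every strategy. We can therefore treat the stages separately, and we drop $n$ when it is fixed.

**Definition 2 (Table).** *A table gives, for each stage $n$ and action $a$, a finite partition $\mathcal A_{n,a}$ of $\mathcal S$ and a real function $q_{n,a}$ that is constant on each region. Its size is the total number of regions. Its loss is that of the strategy which chooses uniformly among the actions minimizing $q_{n,a}(s)$.*

A table is *shared* if $\mathcal A_{n,a}$ does not depend on $a$. It is a *tree table* if each partition arises from $\mathcal S$ by repeatedly splitting a region in one coordinate, as in [9].

The lower bound allows more general regions. A *template* is a finite set $U$ of unit vectors that includes the coordinate vectors. A *$U$-region* is a set

$$\{s:\ \omega\cdot s\in I_\omega\text{ for all }\omega\in U\}$$

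with bounded intervals $I_\omega$. Boxes, zones and octagons are examples. A *$U$-line* is the orthogonal complement of $K-1$ independent members of $U$, and a *$U$-plane* is that of $K-2$ independent members. There are finitely many of each, and every $U$-plane contains a $U$-line.

**Definition 3 (Non-degeneracy).** *A smooth MDP is regular if, at each stage $1\le n<N$ and each state, the gradients $\nabla Q_{n,a}$ of the optimal actions are affinely independent.*

*It is $U$-curved if, at some stage $1\le n<N$, some interior state $s^*$ has exactly two optimal actions $a,b$, and $F=Q_{n,a}-Q_{n,b}$ satisfies:*

- *(C1) $\nabla F(s^*)$ is orthogonal to no $U$-line;*
- *(C2) $\tau^\top\nabla^2F(s^*)\,\tau'\ne0$ whenever $P,P'$ are $U$-planes with $P\cap P'=\{0\}$, and $\tau\in P$, $\tau'\in P'$ are nonzero and orthogonal to $\nabla F(s^*)$.*

Regularity is the usual transversality condition. Conditions (C1) and (C2) are needed at one point only, and they exclude finitely many hyperplanes of gradients and Hessians. Condition (C2) is vacuous for $K\le3$.

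*Example 1.* Let $N=2$, $T\equiv1$ and $Act=\{a,b\}$. Put $\zeta_i=s_i-\frac12$ for $i<K$ and $\zeta_K=K(s_K-\frac12)$. For a small $\eta>0$ let

$$f(s)=\sum_i\zeta_i+\eta\Big(\sum_i i\,\zeta_i\Big)^2.$$

Let $a$ cost $-f(s)$ and let $b$ cost $f(s)$. All partial derivatives of $f$ are positive, so the MDP is regular. At $\zeta=0$, in the coordinates $\zeta$, the Hessian of $f$ takes the value $2\eta(i-i')(j-j')\ne0$ on the tangent vectors $e_i-e_{i'}$ and $e_j-e_{j'}$. Hence the MDP is curved for the template of boxes. For any other template, it becomes curved after adding a suitable small quadratic polynomial to $f$.

## 3 Approximation by Action-Indexed Partitions

Throughout, constants may depend on the MDP and on the template.

**Theorem 1.** *Let a smooth MDP be $U$-curved. As $\varepsilon\to0$, every table of $U$-regions with loss at most $\varepsilon$ has size $\Omega(\varepsilon^{-d_K/2})$. The size is $\Omega(\varepsilon^{-(K-1)/2})$ if the table is shared, or if its regions are boxes whose ratio of longest to shortest side is bounded by a constant.*

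**Theorem 2.** *Let a smooth MDP be regular. For $0<\varepsilon<1$ it has a tree table with loss at most $\varepsilon$ and size $O(\varepsilon^{-d_K/2})$. It also has a shared tree table of cubes with loss at most $\varepsilon$ and size $O(\varepsilon^{-(K-1)/2})$.*

For regular, curved MDPs, the bounds match up to constant factors. In particular, replacing a smallest table with $m$ regions by a single decision tree, at a constant-factor increase in the permitted loss, takes $\Theta(m^{(K-1)/d_K})$ leaves. This exponent tends to $4/3$.

*Example 1 (continued).* For $K=4$, the optimal sizes are $\Theta(\varepsilon^{-3/2})$ for shared tables and $\Theta(\varepsilon^{-5/4})$ in general. If $\eta=0$, we can instead compare $\zeta_1+\zeta_2$ with $-\zeta_3-\zeta_4$ on two planar grids of width $\sqrt\varepsilon$, which have size $O(\varepsilon^{-1})$. So (C2) cannot be dropped.

### 3.1 The Lower Bound

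Fix the stage, the state $s^*$ and the function $F$ of Definition 3. Let $W_1\subset W_2\subset W_3\subset\mathcal S$ be balls around $s^*$ with distinct radii. We take them so small that the following hold on $W_3$, for some constants $M,\kappa>0$.

- Every other action has a larger $Q$-value than both $a$ and $b$.
- $|\partial_eF|\ge2/M$ for each unit vector $e$ on a $U$-line.
- Each $U$-plane $P$ has a smooth unit vector field $\tau_P(s)\in P$ orthogonal to $\nabla F(s)$.
- $|\tau_P^\top\nabla^2F\,\tau_{P'}|\ge2\kappa$ whenever $P\cap P'=\{0\}$.

Consider a table of size $m$, with partitions $\mathcal A$ and $\mathcal B$ for $a$ and $b$. For small $h>0$ put

$$Z=\{s\in W_1:|F|\le h\},\qquad Z'=\{s\in W_2:|F|\le h\},$$
$$E=\{s\in W_3:\ |F|\ge h,\ F\cdot(q_a-q_b)\le0\}.$$

There are constants $c_0,C_0>0$ with $c_0h\le\operatorname{vol}Z\le\operatorname{vol}Z'\le C_0h$. On $E$, the optimal action is chosen with probability at most $1/2$, and all other actions have gap at least $h$. By (1),

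$$\operatorname{loss}\ge\tfrac12(\min T)\,h\operatorname{vol}E.\tag{2}$$

Fix a description of each region by intervals. The *slack* of a state $s$ in direction $\omega$ is the distance from $\omega\cdot s$ to the nearer endpoint of the interval $I_\omega$ of its region. Let $H_{\mathcal A}(s,t)$ be the span of the directions in which $s$ has slack at most $t$ in $\mathcal A$. Then

$$\xi\perp H_{\mathcal A}(s,t),\ \ |\xi|\le t\quad\Longrightarrow\quad q_a(s+\xi)=q_a(s),\tag{3}$$

since $s+\xi$ stays in the region of $s$. The same holds for $\mathcal B$ and $q_b$.

We first show that a small table leaves few states with small slack in $K-1$ directions.

**Lemma 1.** *Let $\omega_1,\dots,\omega_{K-1}\in U$ be independent. In either partition, the states of $Z$ with slack at most $t_i$ in direction $\omega_i$ for all $i$ have volume $O(mh\,t_1\cdots t_{K-1})$.*

*Proof.* Within one region, each $\omega_i\cdot s$ is confined to a set of measure at most $2t_i$. Fixing these $K-1$ values leaves a translate of a $U$-line, which meets $Z$ in length at most $Mh$. Integrate, and sum over the regions. □

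On the other hand, the two partitions together must resolve every direction.

**Lemma 2.** *The states $s\in Z$ with $H_{\mathcal A}(s,Mh)+H_{\mathcal B}(s,Mh)\neq\mathbb R^K$ have volume $O(\operatorname{vol}E)$.*

*Proof.* The sum is spanned by members of $U$, so it is orthogonal to a unit vector $e$ on a $U$-line. By (3), $q_a-q_b$ takes the same value at $s+Mhe$ and $s-Mhe$. At these two points $F$ has opposite signs and $|F|\ge h$, so one of them is in $E$. The states in question are thus covered by a bounded number of translates of $E$. □

The next lemma uses curvature to limit the product of the lengths of competing regions.

**Lemma 3.** *For every $\lambda>0$ there are $L,c>0$ such that the following holds for all sufficiently small $r,r'>0$ and $h=rr'$. Let $P,P'$ be $U$-planes with $P\cap P'=\{0\}$, and let*

$$X=\{s\in Z:\ P\perp H_{\mathcal A}(s,Lr),\ \ P'\perp H_{\mathcal B}(s,Lr')\}.$$

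*If $\operatorname{vol}X\ge\lambda h$, then $\operatorname{vol}E\ge ch$.*

*Proof.* We may assume $\lambda\le C_0$. Put

$$\theta=\frac{\lambda}{32C_0},\qquad L^2=\frac2{\kappa\theta^2},\qquad \ell=Lr,\qquad\ell'=Lr'.$$

Reversing one field if necessary, assume $\tau_P^\top\nabla^2F\,\tau_{P'}\ge2\kappa$. Let $\Phi_t$ and $\Phi'_t$ be the flows of $\tau_P$ and $\tau_{P'}$. They preserve $F$, and they move $s$ within $s+P$ and $s+P'$ respectively.

*Step 1: four neighbours in $X$.* For $s\in X$ and a sign $i\in\{+1,-1\}$, let

$$J_i(s)=\{t:\ it\in[\theta\ell,\ell],\ \Phi_t(s)\in X\}.$$

Define $J'_i(s)$ in the same way from $\ell'$ and $\Phi'$. Let $X^+$ be the set of $s\in X$ for which $J_{+1}(s)$ has measure less than $\theta\ell$.

For any $s\in Z'$, consider the times $t\in[0,\ell]$ with $\Phi_t(s)\in X^+$. If $t_0$ is such a time, then those after $t_0+\theta\ell$ have measure less than $\theta\ell$, because $X^+\subseteq X$. Letting $t_0$ approach their infimum shows that they have total measure at most $2\theta\ell$.

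For small $\ell$, each set $\Phi_{-t}(X^+)$ with $t\in[0,\ell]$ lies in $Z'$ and has at least half the volume of $X^+$. Integrating over $s\in Z'$ therefore gives

$$\tfrac12\,\ell\operatorname{vol}X^+\le2\theta\ell\,C_0h,$$

so $\operatorname{vol}X^+\le\lambda h/8$. The same argument applies to the other three sets of times.

Hence, on a subset of $X$ of volume at least $\lambda h/2$, both $J_i(s)$ have measure at least $\theta\ell$ and both $J'_i(s)$ have measure at least $\theta\ell'$. By Fubini's theorem there are four fixed times $t_{\pm1},t'_{\pm1}$ and a set $X_1\subseteq X$ of volume at least $\theta^4\lambda h/2$ such that $t_i\in J_i(s)$ and $t'_i\in J'_i(s)$ for all $s\in X_1$ and both signs $i$.

*Step 2: an alternating pattern.* For $s\in X_1$ and signs $i,j$, put

$$\xi_i=\Phi_{t_i}(s)-s\in P,\qquad \xi'_j=\Phi'_{t'_j}(s)-s\in P',\qquad s_{ij}=s+\xi_i+\xi'_j.$$

Since $s+\xi'_j\in X$ and $|\xi_i|\le\ell$, property (3) gives $q_a(s_{ij})=q_a(s+\xi'_j)$. Likewise $q_b(s_{ij})=q_b(s+\xi_i)$. The first value does not depend on $i$, and the second does not depend on $j$, so

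$$\sum_{i,j}ij\,(q_a-q_b)(s_{ij})=0.\tag{4}$$

Next, $F(s+\xi_i)=F(s+\xi'_j)=F(s)$. Thus $F(s_{ij})-F(s)$ is a mixed second difference:

$$\begin{aligned}F(s_{ij})-F(s)&=\int_0^1\!\!\int_0^1\xi_i^\top\nabla^2F(s+z\xi_i+z'\xi'_j)\,\xi'_j\,dz\,dz'\\&=t_it'_j\big((\tau_P^\top\nabla^2F\,\tau_{P'})(s)+O(\ell+\ell')\big).\end{aligned}$$

For small $\ell,\ell'$ we obtain $ij\,F(s_{ij})\ge\kappa\theta^2L^2h-h=h$ at all four points. Some term in (4) is at most zero, and the corresponding point $s_{ij}$ lies in $E$.

*Step 3: volume.* One pair $(i,j)$ serves at least a quarter of $X_1$. The map $s\mapsto s_{ij}$ tends to the identity in $C^1(W_1)$ as $\ell,\ell'\to0$. It is therefore injective, with Jacobian at least $1/2$. Hence $\operatorname{vol}E\ge\theta^4\lambda h/16$. □

*Proof of Theorem 1.* We show that, for some $c_1>0$ and all small $h$, the inequalities

$$m\le c_1h^{-d_K}\qquad\text{and}\qquad\operatorname{vol}E\le c_1h\tag{5}$$

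cannot both hold. The first claim then follows from (2), with $h$ a large constant times $\sqrt\varepsilon$.

For integers $2\le p\le K-2$, put $r_p=h^{(K-1-p)/(K-2)}$. As $h\to0$, we have $r_p\to0$ and $r_p/h\to\infty$. Moreover,

$$r_p\,r_{K-p}=h,\qquad h^p\,r_p^{K-1-p}=h^{K-1-\frac{(p-1)(K-1-p)}{K-2}}\le h^{d_K}.\tag{6}$$

The last inequality holds because the integers $p-1$ and $K-1-p$ sum to $K-2$.

Let $\Gamma\ge1$ bound the number of triples $(p,P,P')$ with $P,P'$ being $U$-planes. Take $L$ and $c$ from Lemma 3 for $\lambda=c_0/(2\Gamma)$. Assume (5), and discard the following states of $Z$:

1. those with $\dim H(s,Mh)\ge K-1$ in one of the two partitions;
2. those with $\dim H(s,Mh)\ge p$ and $\dim H(s,Lr_p)\ge K-1$ in the same partition, for some $2\le p\le K-2$;
3. those described in Lemma 2.

By Lemma 1, the first kind has volume $O(mh^K)$. For the second kind, extend $p$ independent directions of slack at most $Mh$ to $K-1$ independent directions of slack at most $Lr_p$. Lemma 1 and (6) then give volume $O(mh^{d_K+1})$. Since $d_K\le K-1$, the total discarded volume is $O(c_1h)$. For small $c_1$, a volume of at least $c_0h/2$ remains.

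Let $s$ be a remaining state, and put $p=\dim H_{\mathcal A}(s,Mh)$. By item 3, $\dim H_{\mathcal B}(s,Mh)\ge K-p$. By item 1, this forces $2\le p\le K-2$, which is already a contradiction if $K\le3$.

By item 2, both $H_{\mathcal A}(s,Lr_p)$ and $H_{\mathcal B}(s,Lr_{K-p})$ have dimension at most $K-2$. They are therefore orthogonal to $U$-planes $P$ and $P'$, and item 3 gives $P\cap P'=\{0\}$. Some triple $(p,P,P')$ occurs on a set of volume at least $\lambda h$. Lemma 3 now gives $\operatorname{vol}E\ge ch$, which contradicts (5) when $c_1<c$.

For the other two claims, assume (5) with $K-1$ in place of $d_K$. If the table is shared, then $\mathcal A=\mathcal B$, so items 1 and 3 cover $Z$. Their volume is $O(c_1h)$, a contradiction for small $c_1$.

Finally, suppose that the regions are boxes with bounded side ratio, and use the template of boxes. By Lemma 2, all of $Z$ apart from a volume $O(c_1h)$ lies within $Mh$ of a face of one of its two boxes. Fix a large constant $R$. The boxes with longest side below $Rh$ cover a volume of at most $m(Rh)^K\le c_1R^Kh$.

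For $\ell=Rh,2Rh,4Rh,\dots$, consider the boxes that meet $Z$ and have longest side in $[\ell,2\ell)$. They lie in a set of volume $O(\ell)$, and each has volume $\Omega(\ell^K)$, so there are $O(\ell^{1-K})$ of them. In each, the states of $Z$ within $Mh$ of a face have volume $O(h^2\ell^{K-2})$, as one sees by integrating first along an axis parallel to the face. Summing over $\ell$ gives $O(h/R)$. Choosing $R$ large and then $c_1$ small contradicts $\operatorname{vol}Z\ge c_0h$. □

### 3.2 The Upper Bound

In a regular MDP, for distinct actions $a,b,c$ and $0<t\le t'$,

$$\operatorname{vol}\{\Delta_a,\Delta_b\le t\}=O(t),\qquad\operatorname{vol}\{\Delta_a,\Delta_b\le t,\ \Delta_c\le t'\}=O(tt').\tag{7}$$

Indeed, the compact set where $a$ and $b$ are both optimal is covered by finitely many charts that have $Q_a-Q_b$ as a coordinate. For small $t$, these charts contain the first set. For the second set and small $t'$, use $Q_a-Q_b$ and $Q_a-Q_c$ as coordinates. For larger $t'$, use the first bound.

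*Proof of Theorem 2.* At stage $0$, one region per action suffices to select an optimal action at $s_{init}$. At each later stage we construct a table contributing loss $O(\delta^2)$. It is enough to do so for $\delta$ in a geometric sequence.

*Shared tables.* Starting from $\mathcal S$, halve a cube in all coordinates as long as its side exceeds $\delta$ and no action is optimal throughout it. In each final cube, select an action that is optimal throughout if there is one, and otherwise one that is optimal somewhere in it. By (7), the cubes of side $t$ without a common optimal action have total volume $O(t)$. This gives size $O(\delta^{-(K-1)})$ and loss $O(\delta^2)$. It also settles the first claim for $K\le3$.

*Scales.* Let $K\ge4$, $j=\lfloor(K-2)/2\rfloor$ and $k=K-2-j$. Take $\delta$ to be a power of $4^{-(K-2)}$, and put

$$\alpha=\delta^{j/(K-2)},\qquad\beta=\delta^{k/(K-2)},\qquad\delta'=\delta/\sqrt\alpha,\qquad D=\delta^{-d_K}.$$

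The three lengths are powers of two. They satisfy $\alpha\beta=\delta$, $\alpha^2\le\beta\le\alpha$ and $\delta'\le\beta$. Since $d_K=K-1-jk/(K-2)$ and $k\le(K+1)/2$,

$$D=\alpha^k\delta^{-(K-1)}=\delta^{-(j+1)}\beta^{-k}=\delta^{-(k+1)}\alpha^{-j},\qquad\alpha\,(\delta')^{-(K-1)}\le D.\tag{8}$$

Write $s=(x,y)$ with $x\in[0,1]^{j+1}$ and $y\in[0,1]^{k+1}$. For every action, first split $\mathcal S$ into *patches* $X\times Y$, where $X$ and $Y$ are cubes of sides $\alpha$ and $\beta$. There are $\alpha^{-(j+1)}\beta^{-(k+1)}\le D$ patches.

Call an action *active* in a patch if it is optimal somewhere in it. Inactive actions receive a large constant value on the patch. Patches with one active action need no further splits.

*Two active actions $a,b$.* Let $F=Q_a-Q_b$ have Lipschitz constant $L$ in the maximum norm, and let $(x_0,y_0)$ be the centre of the patch.

- For $b$, split $Y$ into cubes $Y'$ of side $\delta$. On $X\times Y'$ put $q_b=F(x_0,y_0)-F(x_0,y_c)$, where $y_c$ is the centre of $Y'$. Then $|q_b|\le L\beta$.
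- For $a$, start from $X$ and halve a cube $X'$ as long as its side exceeds $\delta$ and $|F(\cdot,y_0)|\le L\beta$ somewhere in it. On each final $X'\times Y$ put $q_a=F(x_c,y_0)$, where $x_c$ is the centre of $X'$.

If $|F(\cdot,y_0)|>L\beta$ throughout $X'$, then $F$ and $q_a-q_b$ have the same sign on $X'\times Y$. Otherwise $X'$ has side $\delta$, and the bound on the mixed second derivatives of $F$ gives

$$q_a-q_b=F(x_c,y_0)+F(x_0,y_c)-F(x_0,y_0)=F(x,y)+O(\delta+\alpha\beta).$$

So a wrong action is chosen only where $\Delta_a,\Delta_b=O(\delta)$. By (7), the loss is $O(\delta^2)$.

By (7), these patches have total volume $O(\alpha)$. Each region of $b$ has volume $\alpha^{j+1}\delta^{k+1}$, so by (8) there are $O(D)$ of them. If a cube $X'$ of side $t$ is halved, then $\Delta_a,\Delta_b=O(t+\beta)$ on $X'\times Y$. Summing over dyadic $t$, and using $j\ge1$, the number of halvings is

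$$O\Big(\sum_{t\ge\delta}\frac{t+\beta}{t^{j+1}\beta^{k+1}}\Big)=O\big(\delta^{-(j+1)}\beta^{-k}\big)=O(D).$$

*Three or more active actions.* By (7), these patches have total volume $O(\alpha^2)$. Split them into cubes of side $\beta$. The number of cubes is $O(\alpha^2\beta^{-K})=O(D\alpha^{j+3}/\beta)=O(D)$.

In each cube, apply the shared construction down to side $\delta'$. On a cube of side $t$ without a common optimal action, two gaps are $O(t)$ and a third is $O(\alpha)$. Such cubes therefore have total volume $O(t\alpha)$. This adds $O(\alpha(\delta')^{-(K-1)})=O(D)$ regions and loss $O(\alpha\delta'^2)=O(\delta^2)$. □

## 4 Learning the Table

The values used in Theorem 2 are not Q-values. Q-learning has less freedom, since it converges to averages over regions. We now show that suitable values can be obtained as averages by moving the ends of the regions.

We consider the update of [9] on static partitions, with uniformly random actions and without the lower limit on the step size. After the $i$-th transition $(s,a,t)$ from a region at stage $n$, its value moves a fraction $1/i$ towards

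$$\mathcal C(s,a,t)+\min_{a'}q_{n+1,a'}(t).$$

Each action is looked up in its own partition, and $q_N=0$.

**Definition 4 (Monotone MDP).** *A smooth MDP with $Act=\{a,b\}$ is monotone if there are two coordinates $u,v$ such that, at each stage $1\le n<N$:*

- *$\partial_vQ_a<0<\partial_vQ_b$, $\ \partial_uQ_b\neq0$ and $\partial_u(Q_a-Q_b)\ne0$ on $\mathcal S$;*
- *$Q_a>Q_b$ where $v=0$, and $Q_a<Q_b$ where $v=1$.*

These conditions are stable under small smooth perturbations. Example 1 satisfies them with $u=s_1$ and $v=s_K$.

**Theorem 3.** *Let a smooth MDP be monotone, with $K\ge4$. For $0<\varepsilon<1$ there are tree partitions of total size $O(\varepsilon^{-d_K/2})$ on which the Q-learning procedure above almost surely has loss at most $\varepsilon$ after all but finitely many runs.*

Under uniformly random actions, $s_n$ has a smooth positive density $\mu_n$ for $n\ge1$, which does not depend on the partitions. All averages below are weighted by this density. We keep the scales of Section 3.2.

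**Lemma 4.** *Fix a stage $1\le n<N$ of a monotone MDP with $K\ge4$. For each small $\gamma>0$ there are $0<w\le\gamma$ and $C_\gamma$ such that the following holds for all small $\delta$ and all $\tilde Q_a,\tilde Q_b$ within $w$ of $Q_a,Q_b$ in $C^1(\mathcal S)$.*

*There are tree partitions for $a$ and $b$ with at most $C_\gamma D$ regions, all of positive volume and with sides at most $\gamma$. If $q_a,q_b$ are the averages of $\tilde Q_a,\tilde Q_b$ over their regions, then $(q_a-q_b)(Q_a-Q_b)>0$ outside a set over which $|Q_a-Q_b|$ has integral at most $C_\gamma\delta^2$.*

*Proof.* We choose $w$ much smaller than $\gamma$, with $1/w$ an integer, and then let $\delta\to0$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\gamma$, $w$ or $\delta$. For small $w$, the derivatives $\partial_v\tilde Q_a$, $\partial_v\tilde Q_b$ and $\partial_u\tilde Q_b$ keep their signs and stay bounded away from zero.

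Since $\mu_n$ is bounded above and below, we have the following fact.

(∗) Let a box have one side of fixed length $\ell$, and let its other sides tend to zero. If a Lipschitz function increases at rate $\Omega(1)$ along that side, its average is $\Omega(\ell)$ above its values at distance $o(\ell)$ from the lower end, and $\Omega(\ell)$ below its values at distance $o(\ell)$ from the upper end.

Write $s=(u,x,v,y)$ with $x\in[0,1]^j$ and $y\in[0,1]^k$. The switching surface is a smooth graph $v=\varphi(u,x,y)$ with $\partial_u\varphi\ne0$, and $a$ is optimal above it. We take $\gamma$ so small that $\gamma<\varphi<1-\gamma$.

Split $\mathcal S$ into blocks $I\times X\times[0,1]\times Y$, where $I$ has length $w$, and $X,Y$ are cubes of sides $\alpha,\beta$ with centres $x_0,y_0$. We work in one block.

*Step 1: separating the variables.* Let $u^*(v)\in[0,1]$ minimize $|\varphi(\cdot,x_0,y_0)-v|$. The function $u^*$ is Lipschitz and inverts $\varphi(\cdot,x_0,y_0)$. Writing $\varphi$ for $\varphi(u,x,y)$, we thus have $|u-u^*(v)|=O(|v-\varphi|+\alpha)$. Put

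$$g(v,y)=\varphi(u^*(v),x_0,y)-\varphi(u^*(v),x_0,y_0).$$

Then $g$ is Lipschitz and $g=O(\beta)$. It differs from $\varphi(u,x,y)-\varphi(u,x,y_0)$ by $O(\beta(|u-u^*(v)|+\alpha))$. Hence

$$\big(v-g(v,y)\big)-\varphi(u,x,y_0)=v-\varphi+O(\beta|v-\varphi|+\delta).\tag{9}$$

Let $\Psi(v)$ be the average of $\tilde Q_b$ over the slice $I\times X\times\{v\}\times\{y_0\}$. Its derivative is the average of $\partial_v\tilde Q_b$ plus the covariance of $\tilde Q_b$ and $\partial_v\log\mu_n$ on the slice. This covariance is $O(w)$, so $\Psi'$ lies between two positive constants. Extend $\Psi$ to $\mathbb R$ with the same bounds.

*Step 2: the partition for $b$.* Split $[0,1]\times Y$ into cubes $J$ of side $\delta$, with centres $(v_c,y_c)$. The average of $\tilde Q_b$ over $I\times X\times J$ is within $O(\beta)$ of the target $\Psi(v_c-g(v_c,y_c))$.

Cutting a length $z=o(w)$ from one end of $I$ removes a fraction $\Omega(z/w)$ of the mass. By (∗), this changes the average of the remainder by $\Omega(z)$, in opposite directions for the two ends. By continuity, a cut of length at most $C_1\beta$, with a constant $C_1\ge1$, makes the average equal to the target. The piece cut off, if any, becomes a region of its own.

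Let $I^\circ$ be $I$ with length $C_1\beta$ removed at each end. We call the part of the block with $u\in I^\circ$ its *core*. Then

$$q_b=\Psi(v-g(v,y))+O(\delta)\ \text{ on the core},\qquad q_b=Q_b+O(w)\ \text{ everywhere}.\tag{10}$$

By (8), there are $O(D/w)$ regions for $b$ over all blocks.

*Step 3: the partition for $a$ in the core.* Split $I^\circ\times X$ into boxes $J$ with sides in $[\delta/2,\delta]$ and centres $(u_c,x_c)$. Consider the column $J\times[0,1]\times Y$. Let $\varphi_c=\varphi(u_c,x_c,y_0)$, and let $G$ be the common value of $Q_a$ and $Q_b$ at $(u_c,x_c,\varphi_c,y_0)$. Then $\Psi(\varphi_c)=G+O(w)$.

Slide a window $v\in[z,z+\gamma]$ along the column, from $z=\varphi_c+w-\gamma$ to $z=\varphi_c-w$. By (∗), the average of $\tilde Q_a$ over the window starts above $G+\Omega(\gamma)-O(w)$ and ends below $G-\Omega(\gamma)+O(w)$. At some position it therefore equals $\Psi(\varphi_c)$. Make this window a region, and split the rest of the column into $O(1/\gamma)$ pieces of length at most $\gamma$. By (8), this gives $O(D/\gamma)$ regions in all.

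Inside the window, (10) gives

$$q_b-q_a=\Psi(v-g(v,y))-\Psi(\varphi(u,x,y_0))+O(\delta).$$

By (9), the right-hand side has the sign of $v-\varphi$ unless $|v-\varphi|=O(\delta)$.

Above the window we have $v-\varphi\ge w-O(\beta)$. There, (∗) and monotonicity show that $q_a<\Psi(\varphi_c)$, so $q_b-q_a$ is at least the same right-hand side and is positive. Below the window it is negative, by symmetry. The exceptional set in the cores thus contributes $O(\delta^2)$.

*Step 4: the partition for $a$ outside the core.* Split $(I\setminus I^\circ)\times X\times Y$ into boxes with sides in $[\delta'/2,\delta']$. For each box, let $\varphi_c$ be the value of $\varphi$ at its centre, and let $G$ be the common $Q$-value at the corresponding point of the surface. Cut the column over the box at $v=\varphi_c$ and $v=\varphi_c\pm\gamma$, and split the rest into $O(1/\gamma)$ pieces of length at most $\gamma$.

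Above $\varphi_c$, (∗) and monotonicity give $q_a\le G-\Omega(\gamma)+O(w)$, while (10) gives $q_b\ge G-O(w)$. So $q_a<q_b$ there, and symmetrically $q_a>q_b$ below $\varphi_c$. The sign is wrong only where $|v-\varphi|=O(\delta')$.

These columns have total volume $O(\beta/w)$, and $\beta\le\alpha$. By (8), they contribute $O(D/(w\gamma))$ regions and an integral of $O(\alpha\delta'^2/w)=O(\delta^2/w)$. □

*Proof of Theorem 3.* Fix any partitions whose regions have positive volume, with one region per action at stage $0$. Define $\bar q_N=0$ and, backwards in $n$,

$$\tilde Q_{n,a}(s)=\int_{\mathcal S}T(s,a)(t)\Big(\mathcal C(s,a,t)+\min_{a'}\bar q_{n+1,a'}(t)\Big)dt.$$

For $n\ge1$, let $\bar q_{n,a}$ be the average of $\tilde Q_{n,a}$ over each region. Let $\bar q_{0,a}=\tilde Q_{0,a}(s_{init})$.

Q-learning converges to $\bar q$ almost surely, by backward induction. Each stored value is the running mean of its targets. If the next stage converges, these targets differ by a vanishing amount from a bounded i.i.d. sequence with the stated mean, and the strong law of large numbers applies.

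Suppose that stage $n$ is built by Lemma 4 with parameters $\gamma_n,w_n$. Then $|\bar q_{n,a}-Q_{n,a}|=O(\gamma_n)$ for both actions. Hence $\tilde Q_{n-1,a}-Q_{n-1,a}$ is $O(\gamma_n)$ in $C^1(\mathcal S)$, because derivatives of this difference fall only on $T$.

We now fix the parameters, independently of $\delta$. Choose $\gamma_1$ so that the error at stage $0$ is less than half of $|Q_{0,a}-Q_{0,b}|(s_{init})$. If this difference is zero, both actions are optimal and no condition is needed. Then choose $\gamma_2,\dots,\gamma_{N-1}$ in turn so that the error caused by $\gamma_n$ at stage $n-1$ is at most $w_{n-1}$.

Since $\tilde Q_{N-1}=Q_{N-1}$, Lemma 4 can be applied at stages $N-1,\dots,1$ in that order. This gives total size $O(D)$. Outside the exceptional sets, the limit table selects the optimal action through finitely many strict inequalities. Almost surely, the learned table satisfies all of them from some run onwards. By (1), its loss is then $O(\delta^2)$. Taking $\delta$ of order $\sqrt\varepsilon$ completes the proof. □

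## 5 Conclusion

For smooth, regular and curved MDPs with bounded horizon, the strategy representation of [9] needs $\Theta(\varepsilon^{-d_K/2})$ regions. Giving each action its own partition lowers the exponent from dimension four onwards. Adding finitely many cut directions does not lower it further, as long as the MDP remains curved for them. The gain requires increasingly elongated regions, since boxes with bounded side ratio have the same exponent as a shared partition.

Theorem 3 constructs its partitions from the model. We have not shown that an online refinement rule finds such partitions, or that the rate can be reached with the constant step size used in the experiments of [9]. Other open questions are whether monotonicity can be removed from Theorem 3, and which exponents hold for timed models whose transitions have no density.
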